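# Sampled Path-Following Algorithms for Stochastic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a two-stage stochastic semidefinite program with $K$ realizations, matrices of order $n$, and $m$ equations in each stage. Jin, Ariyawansa and Zhu solve it to $L$ digits in $O(\sqrt{Kn}\,L)$ iterations, each costing $O(K(m^3+m^2n^4)+n^6)$ arithmetic operations. Under their linear independence assumption, we give a randomized algorithm that either finds an approximate solution or proves that no optimal solution lies within a given size bound. For $\sqrt n\le m\le n^2$, the whole run takes an expected $(K+K^{1/2}n^2)\,mn^{5/2}L$ operations in exact real arithmetic, up to logarithmic factors and an arbitrarily small power of $n$. The exponent $5/2$ decreases further if, for a fixed $c>0$, we have $n\le m\le n^{2-c}$ and the random constraint operators are given as combinations of at most $n^{1-c}$ common operators. With fixed recourse and technology operators, $m=n$ and $K\ge n^4$, the cost per realization and digit is $n^{25/8}$. The best known bound for solving one realization on its own is $n^{13/4}$.

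**Keywords:** Stochastic semidefinite programming, interior point methods, randomized algorithms, computational complexity.

## 1 Introduction

A two-stage stochastic semidefinite program (SSDP) chooses one positive semidefinite matrix before the random data are observed and another afterwards. The model is due to Ariyawansa and Zhu [1] and to Mehrotra and Özevin [20]. With $K$ realizations it becomes one deterministic semidefinite program (DSDP) of block angular shape. Since $K$ is usually the largest parameter, the cost per realization matters most. In this introduction the matrices have order $n$, each stage has $m$ equations, and $L$ is the number of digits required. We suppress logarithmic factors and arbitrarily small powers of $n$.

The work of the short-step decomposition algorithm in [2] grows like $K^{3/2}$. Jin, Ariyawansa and Zhu [13] obtained the same growth for the homogeneous algorithm of Potra and Sheng [23], which needs no feasible starting point. Their Theorem 1 bounds one iteration by $O(K(m^3+m^2n^4)+n^6)$ operations, and the algorithm takes $O(\sqrt{Kn}\,L)$ iterations.

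Later general methods give bounds that are linear in $K$, under their own boundedness assumptions.

- The DSDP has a tree decomposition with $K$ bags of size $2n$. The solver of Gu and Song [8], charged per bag, takes $Kn^{2\omega+1/2}L$ operations. With the matrix multiplication bound $\omega\le9/4$ [22], this is $Kn^5L$.
- A cutting plane method [12] on the first stage solves each second-stage problem about $n^2L$ times. For $m=n$, the fastest DSDP solver we know of, due to Song and Zhang [24], takes $n^{13/4}$ operations per solve.
- Liu, Peng, Tang, Weng and Yang [18] solve block angular convex programs with $N$ variables and $d$ linking equations in time $Nd+d^6\sqrt N$. Their blocks have constant dimension, and larger blocks cost an unspecified polynomial factor.

For $\sqrt n\le m\le n^2$ we keep the iteration count of [13] and reduce the amortized cost of an iteration to $(K^{1/2}+n^2)mn^2$. When $K\ge n^4$, the total is $Kmn^{5/2}L$, which is $\sqrt n\,L$ times the size of the data.

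We then go below this bound when the constraint operators depend linearly on few random factors. Suppose that $m\ge n$, $K\ge n^4$ and there are at most $n^{1/8}$ factors. Then a digit of accuracy costs no more than forming the $K$ second-stage Schur complement matrices once with the fastest known matrix multiplication. The method of [13] forms these matrices in every iteration.

Several ingredients come from earlier work. Randomly sparsified interior point steps originate in [7], and blockwise centrality conditions in [16]. Feeding the residual into the next step, and sampling through a tree of sketches followed by rejection, come from [5, 4]; see also [18, 24]. Leverage score sampling is from [25]. Low-rank updates of the slack and the Hessian are from [11, 10], and we implement them with a dyadic schedule as in [17] and a randomized range finder [9]. We add a local correction rule, under which a realization changes only when it is sampled. Each iteration then consists of a few rounds of independent products. No matrix of order $n^2$ is updated for an individual realization, and products with common operators can be batched across realizations.

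Section 2 fixes notation and collects known results. We state the algorithm in §3 and implement its steps in §4. In §5 we validate it, prove the main theorem, and compare the bounds. Section 6 records the limitations.

## 2 Preliminaries

### 2.1 Notation and terminology

We write $U\bullet V=\operatorname{tr}(U^{\mathsf T}V)$ and identify symmetric matrices isometrically with vectors. Symmetric matrices $W_1,\dots,W_m$ define an operator $\mathcal WX=(W_i\bullet X)_i$, with adjoint $\mathcal W^*y=\sum_iy_iW_i$. For $M\succ0$, let $\|v\|_M=(v^{\mathsf T}Mv)^{1/2}$ and let $\operatorname{ch}(M)$ be the Cholesky factor, so that $M=\operatorname{ch}(M)\operatorname{ch}(M)^{\mathsf T}$. The notation $A\approx_\beta B$ means $e^{-\beta}B\preceq A\preceq e^\beta B$. An omitted subscript means $\beta=10^{-3}$.

We work in exact real arithmetic. Comparisons, scalar square roots, exponentials, logarithms, and uniform or Gaussian draws have unit cost.

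Let $n\ge2$, let $0<\epsilon<1$ be the tolerance, and put $L=\log_2(2/\epsilon)$. Let $\ell=\lceil c_0\log(KnL)\rceil$, where the large absolute constant $c_0$ is chosen after all other constants. *With high probability* means with probability at least $1-e^{-\ell}$. In operation counts, $\widetilde O$ hides powers of $\ell$ and a factor $n^\eta$, for any fixed $\eta>0$.

### 2.2 Known results

**Barriers.** Let $\phi$ be $-\log\det$ of an injective affine map into the symmetric matrices of order $p$. Let $H=\nabla^2\phi(x)$ and $\beta=\|\Delta\|_H<1$. By self-concordance [21], $x+\Delta$ lies in the domain of $\phi$, and

$$
\begin{gathered}
\|\nabla\phi(x)\|_{H^{-1}}\le\sqrt p,\qquad (1-\beta)^2H\preceq\nabla^2\phi(x+\Delta)\preceq(1-\beta)^{-2}H,\\
\|\nabla\phi(x+\Delta)-\nabla\phi(x)-H\Delta\|_{H^{-1}}\le\beta^2/(1-\beta).
\end{gathered}\tag{1}
$$

Also, $\operatorname{dist}(S,S')=\|\log(S^{-1/2}S'S^{-1/2})\|_F$ is a metric on the positive definite matrices [3, Chapter 6].

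**Concentration.** We use the following facts, in which $c$ and $C$ are positive absolute constants.

1. Let independent positive semidefinite matrices of order $d$ have norms at most $1/\Lambda$ and means summing to $I$. Their sum is $\approx I$ except with probability $2de^{-c\Lambda}$ [26].
2. Let independent centered vectors $Y_k\in\mathbb R^d$ satisfy $\|Y_k\|\le B$ and $\sum\mathbb E\|Y_k\|^2\le v$. Then $\mathbb P(\|\sum Y_k\|\ge s)\le(d+1)\exp(-s^2/(2v+2Bs/3))$ [26].
3. Let $\|B\|\le1$, and let $\Omega$ be a standard Gaussian matrix with $J\ge C(\|B\|_F^2+\ell)$ columns. Then $\|J^{-1}B^{\mathsf T}\Omega\Omega^{\mathsf T}B-B^{\mathsf T}B\|\le1/4$ with high probability [15].
4. For $\beta\le1$, a chi-squared variable with $J$ degrees of freedom is $\approx_\beta J$ except with probability $2e^{-c\beta^2J}$.
5. Given an $N\times d$ matrix $B$, a subsampled randomized Hadamard transform computes a matrix $B'$ with $B'^{\mathsf T}B'\approx_1B^{\mathsf T}B$ with probability at least $0.99$. Up to logarithmic factors, $B'$ has $d$ rows and costs $Nd$ operations [28].

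**Matrix multiplication.** Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. This function is symmetric, homogeneous and convex [19]. By [22] and [27, Theorem 1.1 and Corollary 1.2],

$$
\omega(1,1,1)\le\tfrac94,\qquad \omega(1,k,1)\le1+k+\tfrac1{4k}\quad(k\ge\tfrac12),\qquad \omega(2,1,\tfrac23)=3. \tag{2}
$$

Rounding up to a finite grid makes these bounds uniform over bounded ranges of exponents, within the factor $n^\eta$. Inversion, Cholesky factorization and rank factorization in order $n$ cost $\widetilde O(n^{9/4})$, by the usual block recursions [6].

## 3 A Sampled Path-Following Algorithm for SSDPs

### 3.1 SSDPs with Finitely Many Realizations

As in [13], we absorb the probabilities into the costs. The primal problem is

$$
\begin{array}{ll}
\text{minimize}&\sum_{k=0}^KC_k\bullet X_k\\
\text{subject to}&\mathcal W_0X_0=h_0,\\
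&\mathcal B_kX_0+\mathcal W_kX_k=h_k,\quad k=1,\dots,K,\\
&X_0,\dots,X_K\succeq0,
\end{array}\tag{3}
$$

and its dual is

$$
\begin{array}{ll}
\text{maximize}&\sum_{k=0}^Kh_k^{\mathsf T}y_k\\
\text{subject to}&\mathcal W_0^*y_0+\sum_{k=1}^K\mathcal B_k^*y_k+S_0=C_0,\\
&\mathcal W_k^*y_k+S_k=C_k,\quad k=1,\dots,K,\\
&S_0,\dots,S_K\succeq0.
\end{array}\tag{4}
$$

All matrices have order at most $n$, and each realization has at most $m$ equations. We keep the assumption of [13] that, for each $k\ge0$, the matrices defining $\mathcal W_k$ are linearly independent. We write $X,S,C$ for the block diagonal matrices and $\mathcal AX=h$ for the equations of (3).

The input includes a size bound $R>0$, at least as large as the nuclear norm of $C$. Put $\tau=8R$. An *$\epsilon$-solution* is a triple $(X,y,S)$ with $X,S\succeq0$ and

$$
\|\mathcal AX-h\|\le\epsilon\|\tau\mathcal AI-h\|,\quad
\|\mathcal A^*y+S-C\|_F\le\epsilon\|\tau I-C\|_F,\quad
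X\bullet S\le\epsilon\tau^2. \tag{5}
$$

Thus each error is at most $\epsilon$ times its value at $(\tau I,0,\tau I)$. To *solve* (3, 4) means to return an $\epsilon$-solution, or to declare correctly that no feasible triple has $X^*\bullet S^*=0$ and $\operatorname{tr}X^*+\operatorname{tr}S^*\le R$. This is the type of alternative used for the complexity bound in [13].

### 3.2 A Centered Starting Point

We use the artificial problem of [14], with a separate bounding equation for each block. Put $g=h-\tau\mathcal AI$ and $D_k=\tau I-C_k$, and consider

$$
\begin{array}{ll}
\text{minimize}&C\bullet X+\tau^2\xi\\
\text{subject to}&\mathcal AX+\xi g=h,\\
&D_k\bullet X_k+\zeta_k=\tau\operatorname{tr}D_k+\tau^2,\quad k=0,\dots,K,\\
&X\succeq0,\quad \xi,\zeta_0,\dots,\zeta_K\ge0.
\end{array}\tag{6}
$$

Append $\xi,\zeta_0$ to the diagonal of $X_0$, and $\zeta_k$ to the diagonal of $X_k$. The new off-diagonal entries occur in neither the equations nor the objective. Then (6) has the form (3) and satisfies the independence assumption.

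**Lemma 1.** *Problem (6) and its dual have an explicit feasible pair in which every primal block times its dual slack equals $\tau^2I$. Any feasible pair with duality gap at most $\epsilon\tau^2/2$ solves (3, 4).*

*Proof.* With multipliers $y$ and $-\theta_k$, the dual slacks of $X$, $\xi$ and $\zeta_k$ are

$$
S=C-\mathcal A^*y+\operatorname{diag}(\theta_kD_k),\qquad \sigma=\tau^2-g^{\mathsf T}y,\qquad\theta_k .
$$

For the first assertion, take $X=\tau I$, $\xi=1$, $\zeta_k=\tau^2$, $y=0$ and $\theta_k=1$.

Now take a feasible pair with gap $\Gamma\le\epsilon\tau^2/2$. If $\xi$ and all $\theta_k$ are at most $\epsilon$, then (5) holds. It remains to show that this happens whenever a triple $(X^*,y^*,S^*)$ as in §3.1 exists.

Extend that triple by $\xi^*=\theta_k^*=0$. Since $0\preceq D_k\preceq2\tau I$, we have $\zeta_k^*\ge\tau^2-2\tau R\ge\tau^2/2$. Moreover,

$$
g^{\mathsf T}y^*=C\bullet X^*-\tau\operatorname{tr}(C-S^*)\le R^2+2\tau R\le\tau^2/2,
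$$

so $\sigma^*\ge\tau^2/2$. The extended pair is therefore feasible, with zero gap. The primal and dual differences of two feasible pairs are orthogonal, which gives $\xi\sigma^*+\sum_k\theta_k\zeta_k^*\le\Gamma$. Hence $\xi+\sum_k\theta_k\le\epsilon$. □

From now on the notation of (3, 4) refers to (6) and its dual, except in the statement of Theorem 1. The dimensions have grown by at most two. Let $\nu$ be the sum of the orders of the blocks, so that $\nu=O(Kn)$.

### 3.3 The Algorithm

Let $\bar X$ be the first-stage matrix of the starting pair. Let the $d=O(n^2)$ columns of $Q$ form a basis of $\ker\mathcal W_0$. We divide the dual variables into blocks:

$$
\begin{array}{lllll}
k=0:&x_0=S_0,&\phi_0=-\log\det S_0,&A_0=Q,&c_0'=\bar X,\\
k\ge1:&x_k=y_k,&\phi_k=-\log\det(C_k-\mathcal W_k^*y_k),&A_k=\mathcal B_kQ,&c_k'=\mathcal B_k\bar X-h_k .
\end{array}
$$

The state of the algorithm is $(x,z,t)$, with $z\in\mathbb R^d$ and $t>0$. Put $H_k=\nabla^2\phi_k(x_k)$ and

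$$
s_k=tc_k'+A_kz,\qquad e_k=s_k+\nabla\phi_k(x_k),\qquad r=\sum_{k=0}^KA_k^{\mathsf T}x_k-Q^{\mathsf T}C_0. \tag{7}
$$

With $X_0=\bar X+Qz/t$, the centrality errors are

$$
e_0=tX_0-S_0^{-1},\qquad e_k=t(\mathcal B_kX_0-h_k)+\mathcal W_kS_k^{-1}\quad(k\ge1).
$$

Hence $r$ and all $e_k$ vanish at the starting pair, with $z=0$ and $t=\tau^{-2}$.

**Lemma 2.** *If $r=0$ and $\|e_k\|_{H_k^{-1}}\le1/2$ for all $k$, then the state determines a feasible pair with gap at most $3\nu/(2t)$.*

*Proof.* Since $r=0$, the first equation of (4) has a solution $y_0$. Take $X_0$ as above and

$$
X_k=t^{-1}\bigl(S_k^{-1}-S_k^{-1}(\mathcal W_k^*H_k^{-1}e_k)S_k^{-1}\bigr),\qquad k\ge1.
$$

Then $\mathcal W_0X_0=h_0$ and $\mathcal W_kX_k=t^{-1}(\mathcal W_kS_k^{-1}-e_k)=h_k-\mathcal B_kX_0$. For every $k\ge0$,

$$
\|tS_k^{1/2}X_kS_k^{1/2}-I\|_F=\|e_k\|_{H_k^{-1}}\le1/2 .
$$

This gives both $X_k\succ0$ and the bound on the gap. □

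Each block keeps a matrix $\widetilde H_k\approx H_k$ and an implicit factor $F_k$, with $O(n^2)$ rows, such that $F_k^{\mathsf T}F_k=\widetilde H_k^{-1}$. Define

$$
G_k=F_kA_k,\qquad \mathcal M=\sum_{k=0}^KG_k^{\mathsf T}G_k=G^{\mathsf T}G, \tag{8}
$$

where $G$ stacks the $G_k$. The term $k=0$ makes $\mathcal M$ positive definite. This matrix plays the role of the first-stage Schur complement in [13], and we never form it.

Let $\rho=c/\ell$, $\delta=\rho/(20\sqrt\nu)$ and $\Lambda=C\ell^2$, where $c$ is a sufficiently small and $C$ a sufficiently large absolute constant. Given the matrices $V$ and $\widetilde{\mathcal M}\approx\mathcal M$ of §4.2, put

$$
\begin{gathered}
w=\widetilde{\mathcal M}^{-1}r,\qquad u_k=\delta s_k+A_kw,\qquad a_k=\|F_ku_k\|,\qquad v_k=u_k+2a_ke_k,\\
p_k=\min\bigl\{1,\ K^{1/2}a_k^2/\rho^2+K^{-1/2}+\|G_kV\|_F^2\bigr\}.
\end{gathered}\tag{9}
$$

These quantities are defined for every $k$, but are evaluated only for the blocks that the sampler examines.

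**Algorithm 1** Sampled Path-Following Algorithm for (6)

> start from the pair in Lemma 1, with $z:=0$, $t:=\tau^{-2}$, $r:=0$
>
> **while** $t<3\nu/(\epsilon\tau^2)$ **do**
>
> 1. compute $V$, $\widetilde{\mathcal M}$ and $w$
> 2. select each $k\in\{0,\dots,K\}$ independently with probability $p_k$
> 3. for each selected $k$, set $x_k:=x_k-p_k^{-1}\widetilde H_k^{-1}v_k$ and update $r$, $\widetilde H_k$, $F_k$
> 4. set $z:=(1+\delta)z+w$ and $t:=(1+\delta)t$
>
> **end while**
>
> remove $r$ by Lemma 7, and return the pair given by Lemma 2

We call an execution of step 3 for block $k$ a *visit* to that block. Step 4 adds $u_k$ to $s_k$. In expectation, the term $u_k$ in $v_k$ offsets this change, while the term $2a_ke_k$ contracts the error in proportion to the block's own movement. The number of iterations is $T=O(\ell\sqrt\nu\log(3\nu/\epsilon))$.

## 4 An Efficient Method for Computing the Steps

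A *block operation* is an evaluation of $\nabla\phi_k$, or a product of a vector with $A_k$, $F_k$ or their transposes, together with $O(n^2)$ further arithmetic operations.

### 4.1 Selecting Blocks

A *query* is a matrix $U$ with $d+1$ rows and $O(\ell)$ columns. Its answer must contain each $k$ independently with probability $\min\{1,\lambda_k\}$, where

$$
\lambda_k=\|F_k[A_k\ \ c_k']U\|_F^2+K^{-1/2}.
$$

Step 2 is one query. Its columns are $K^{1/4}\rho^{-1}(\delta z+w;\ \delta t)$ and the columns of $(V;\ 0)$.

**Lemma 3.** *Suppose that the queries and the changes to the $F_k$ depend only on earlier answers and on randomness external to the sampler. There is a sampler that can be coupled with an exact one so that each query causes a first failure with probability at most $e^{-\ell}$. Until a failure, a query takes an expected $\widetilde O(\sum_k\lambda_k)$ block operations. Inserting or changing one $F_k$ takes $\widetilde O(1)$ block operations.*

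*Proof.* Place the blocks at the leaves of a binary tree of depth at most $\ell$. For every version of $F_k$, draw a fresh matrix $\Pi_k$ with $J=C\ell^3$ rows and independent $N(0,1/J)$ entries. A node with leaf set $\mathcal K$ stores

$$
Z_{\mathcal K}=\sum_{k\in\mathcal K}\Pi_kF_k[A_k\ \ c_k'].
$$

A change to $F_k$ affects only one path, which gives the update cost.

For a query $U$, give this node the weight $\|Z_{\mathcal K}U\|_F^2+|\mathcal K|K^{-1/2}$. Call the tree *accurate* if every weight is $\approx_{1/(2\ell)}\sum_{k\in\mathcal K}\lambda_k$. By fact 4, this holds with high probability when $U$ and the $F_k$ are independent of the $\Pi_k$.

Assume that the tree is accurate. We generate candidates in two ways.

First, search downward through all nodes of weight at least $1/4$. This reaches every leaf with $\lambda_k\ge1/2$ and examines $O(\ell\sum\lambda_k)$ nodes.

Second, make a Poisson number of independent walks from the root, with mean $\lambda$ equal to ten times the root weight. Each walk chooses children in proportion to their weights. The probability $\pi_k$ of reaching leaf $k$ can be computed along the walk, and $\pi_k\ge e^{-1}\lambda_k/\sum_j\lambda_j$. The leaves are therefore hit independently, with probabilities $1-e^{-\lambda\pi_k}\ge1-e^{-2\lambda_k}$. The last expression is at least $\lambda_k$ when $\lambda_k\le1/2$.

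Thus the leaves become candidates independently, with known probabilities $\hat p_k\ge\min\{1,\lambda_k\}$, where $\hat p_k=1$ for the leaves found by the search. For each candidate, compute $\lambda_k$ exactly and accept it with probability $\min\{1,\lambda_k\}/\hat p_k$. The answer has exactly the required law, whatever the accurate tree is, and the expected cost is as stated.

Finally, consider a modified process that answers by brute force whenever the tree is inaccurate. Its answers, and hence its queries and its $F_k$, are independent of all the $\Pi_k$. Each of its queries therefore meets an accurate tree with high probability. The real process coincides with it until the first inaccurate tree. □

### 4.2 The First-Stage Matrix

**Lemma 4.** *Given $\widehat{\mathcal M}\approx_1\mathcal M$, we can compute a matrix $V$ with $O(\ell)$ columns and a matrix $\widetilde{\mathcal M}=G^{\mathsf T}\Theta G$, where $\Theta\succeq0$ is diagonal and $\mathbb E\Theta\preceq I$. With high probability, $\widetilde{\mathcal M}\approx\mathcal M$ and every row $g^{\mathsf T}$ of $G$ satisfies*

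$$
\Lambda\,g^{\mathsf T}\mathcal M^{-1}g\le\|g^{\mathsf T}V\|^2\le33\Lambda\,g^{\mathsf T}\mathcal M^{-1}g. \tag{10}
$$

*When (10) holds, the expected numbers of block operations and of nonzero entries of $\Theta$ are $\widetilde O(K^{1/2}+d)$. The remaining work is the factorization of $\widehat{\mathcal M}$ and one Gram matrix.*

*Proof.* Take $V=(6\Lambda/J)^{1/2}\operatorname{ch}(\widehat{\mathcal M})^{-\mathsf T}\Omega$, where $\Omega$ is standard Gaussian with $J=C\ell$ columns. Fact 4 gives (10). Put $\psi_g=\|g^{\mathsf T}V\|^2$ and $\psi_k=\|G_kV\|_F^2$. Then $\sum_k\psi_k\le33\Lambda d$.

One query selects each block with probability $p_k'=\min\{1,\psi_k+K^{-1/2}\}$. From a selected block, draw $\lceil\psi_k\rceil$ rows independently, choosing $g$ with probability $\psi_g/\psi_k$. Give each draw the weight $\psi_k/(p_k'\lceil\psi_k\rceil\psi_g)$, which is at most $1/\psi_g$. Let $\Theta$ record the total weights.

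Every row with $\psi_g>0$ has expected weight one, and by (10) all other rows vanish. If $p_k'<1$, the block contributes at most one draw, so the summands of $\widetilde{\mathcal M}$ are independent. After conjugation by $\mathcal M^{-1/2}$, each has norm at most $1/\Lambda$, and fact 1 applies. Extracting a row takes two block operations, which gives the count. □

For $\widehat{\mathcal M}$ we use the matrix $\widetilde{\mathcal M}$ of the preceding iteration. In the first iteration we apply fact 5 to the stack of $F_0$ and the matrices $\operatorname{ch}(H_k)^{-1}\mathcal B_k$, multiply the result by $Q$, and take its Gram matrix.

### 4.3 The Second-Stage Matrices

For block $0$, take $\widetilde H_0=H_0$ and $F_0U=\operatorname{ch}(S_0)^{\mathsf T}U\operatorname{ch}(S_0)$. Now fix $k\ge1$ and omit this index. We keep an approximate slack $\widetilde S$, and with $P=\widetilde S^{-1}$ we set

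$$
\widetilde H_{ij}=\operatorname{tr}(W_iPW_jP),\qquad
Fv=\operatorname{ch}(P)^{\mathsf T}(\mathcal W^*\widetilde H^{-1}v)\operatorname{ch}(P).
$$

Then $F^{\mathsf T}F=\widetilde H^{-1}$, and $\widetilde S\approx_\beta S$ implies $\widetilde H\approx_{2\beta}H$.

**Lemma 5.** *Suppose that every visit moves the block by at most $1/2$ in the norm $\|\cdot\|_H$. We can maintain $\widetilde S$ in $\widetilde O(n^{9/4})$ operations per visit, so that each visit preserves $\widetilde H\approx H$ with high probability. Let $2^i$ be the largest power of two dividing $j$. If $4^i<n$, the versions of $\widetilde S$ after visits $j$ and $j-2^i$ differ by a matrix of rank $O(\ell^24^i)$.*

*Proof.* Initially, and whenever $4^i\ge n$, let $\widetilde S$ be the true slack. Otherwise let $S$ and $S'$ be the true slacks after visits $j-2^i$ and $j$. Each visit has length at most one in the metric of §2.2, so $\operatorname{dist}(S,S')\le2^i$. Put

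$$
\vartheta=\frac{10^{-3}}{6\ell},\qquad Z=\operatorname{ch}(S),\qquad E=Z^{-1}S'Z^{-\mathsf T},\qquad Y=\operatorname{ch}(E)^{-1}(E-I).
$$

An eigenvalue $e^s$ of $E$ gives the eigenvalue $e^s+e^{-s}-2$ of $Y^{\mathsf T}Y$, which is at most $2s^2$ when $|s|\le1$. Hence $B=Y(Y^{\mathsf T}Y+\vartheta^2I)^{-1/2}$ satisfies $\|B\|\le1$ and $\|B\|_F^2\le2\cdot4^i/\vartheta^2$.

Draw $\Omega$ as in fact 3, with $O(\ell^24^i)$ columns. With high probability, $\Omega^{\mathsf T}Yv=0$ implies $\|Yv\|^2\le\frac14(\|Yv\|^2+\vartheta^2\|v\|^2)$, and so $\|Yv\|\le\vartheta\|v\|$.

Let the columns of $N$ be an orthonormal basis of the range of $Y^{\mathsf T}\Omega$, and put

$$
J=I-NN^{\mathsf T}+N\operatorname{ch}(N^{\mathsf T}EN)N^{\mathsf T},\qquad\widehat E=JJ^{\mathsf T}.
$$

Write any vector as $x=u+v$ with $u=NN^{\mathsf T}x$. Then $\Omega^{\mathsf T}Yv=0$ and $\|x\|_{\widehat E}^2=\|u\|_E^2+\|v\|^2$. Therefore

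$$
\bigl|\|x\|_E^2-\|x\|_{\widehat E}^2\bigr|
=|(u+x)^{\mathsf T}(E-I)v|
\le\|u+x\|_E\|Yv\|
\le\vartheta\,(\|x\|_{\widehat E}+\|x\|_E)\,\|x\|_{\widehat E}.
$$

It follows that $|\|x\|_E-\|x\|_{\widehat E}|\le\vartheta\|x\|_{\widehat E}$, so $\widehat E\approx_{3\vartheta}E$.

Thus $U=ZJZ^{-1}$ satisfies $USU^{\mathsf T}\approx_{3\vartheta}S'$, and $U-I$ has rank $O(\ell^24^i)$. Define version $j$ to be $U\widetilde SU^{\mathsf T}$, where $\widetilde S$ is version $j-2^i$. This gives the rank bound and increases the approximation error by at most $3\vartheta$. The chain from any version back to an exact one has at most $\log_2n\le\ell$ links. So the error is at most $10^{-3}/2$, as required. The computation uses only products and factorizations of matrices with dimensions $\widetilde O(n)$. □

To update $\widetilde H$, let $P$ and $P'$ be the inverses of versions $j-2^i$ and $j$. Factor $P'-P=V_1V_2^{\mathsf T}$, with $O(\ell^24^i)$ columns. Then

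$$
\widetilde H'_{ab}-\widetilde H_{ab}
=\operatorname{tr}\bigl(W_a(P'-P)W_b(P'+P)\bigr)
=\bigl((P'+P)W_aV_1\bigr)\bullet(W_bV_2). \tag{11}
$$

This expresses the change as a product of two matrices with inner dimension $O(n\ell^24^i)$. We update the inverse by the Woodbury identity if that dimension is at most $m$, and invert directly otherwise. An exact version is computed from (11) with $P=0$, followed by direct inversion.

## 5 Complexity Analysis

We first show that the iterates stay close to the central path and that the residual can be removed at the end. We then count operations and compare the result with earlier bounds.

### 5.1 Validity of the Iterates

**Lemma 6.** *With probability at least $9/10$, none of the procedures in §4 fails, and after every iteration*

$$
\|r\|_{\mathcal M^{-1}}\le\rho,\qquad\|e_k\|_{H_k^{-1}}\le1/50\quad(k=0,\dots,K). \tag{12}
$$

*Until a first failure, $\sum_ka_k^2\le(1.2\rho)^2$ in every iteration.*

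*Proof.* By Lemma 3 we may analyze an exact sampler. Stop the run at the first failure of an approximation or of (12). Consider one iteration, and condition on everything before step 2. Let $\chi_k=1/p_k$ if $k$ is selected and $\chi_k=0$ otherwise, so that $\mathbb E\chi_k=1$. A superscript $+$ denotes the value after the iteration.

*Step sizes.* By (1) and (12), $\sum_k\|F_ks_k\|^2\le4\nu$. So the vector $(\delta F_ks_k)_k$ has norm at most $\rho/10$. Also $\|Gw\|\le1.002\rho$, which proves the bound on $\sum a_k^2$.

The arithmetic–geometric mean inequality gives $p_k\ge\min\{1,2a_k/\rho\}$. Consequently

$$
\chi_ka_k\le1.2\rho,\qquad\|F_kv_k\|\le1.05a_k,\qquad\|x_k^+-x_k\|_{H_k}\le1.1\chi_ka_k\le2\rho. \tag{13}
$$

The iterates therefore remain interior, and Lemma 5 applies. By (1), $\mathcal M^+\approx_{0.01}\mathcal M$. Hence $\widetilde{\mathcal M}$ is a valid input to Lemma 4 in the next iteration.

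*The residual.* We have $r^+=r-\sum_k\chi_kG_k^{\mathsf T}F_kv_k$, so

$$
\mathbb Er^+=(r-\mathcal Mw)-\sum_kG_k^{\mathsf T}F_k(\delta s_k+2a_ke_k).
$$

Since $\|G^{\mathsf T}v\|_{\mathcal M^{-1}}\le\|v\|$ for every $v$,

$$
\|\mathbb Er^+\|_{\mathcal M^{-1}}\le0.002\rho+0.1\rho+0.06\rho\le0.2\rho .
$$

Put $\sigma_k=\|G_k\mathcal M^{-1/2}\|_F^2$ and $Y_k=(\chi_k-1)\mathcal M^{-1/2}G_k^{\mathsf T}F_kv_k$. If $p_k=1$, then $Y_k=0$. Otherwise (10) gives

$$
p_k\ge a_k^2/\rho^2+\Lambda\sigma_k\ge2a_k\sqrt{\Lambda\sigma_k}/\rho .
$$

It follows that $\|Y_k\|\le1.05a_k\sqrt{\sigma_k}/p_k\le\rho/\sqrt\Lambda$ and

$$
\sum_k\mathbb E\|Y_k\|^2\le\sum_{p_k<1}1.05^2a_k^2\sigma_k/p_k\le2\rho^2/\Lambda .
$$

By fact 2, $\|\sum_kY_k\|\le\rho/2$ with high probability. In that case $\|r^+\|_{(\mathcal M^+)^{-1}}\le0.7e^{0.005}\rho\le\rho$.

*The centrality errors.* Fix a block, omit its index, and choose coordinates in which $H=I$. Put $f=\|e\|^2$ and $\Delta=e^+-e$. By (1) and (13),

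$$
\Delta=u-\chi\widetilde H^{-1}v+b,\qquad\|b\|=O(\rho\chi a).
$$

Thus $\|\Delta\|=O((1+\chi)a)=O(\rho)$, and

$$
\mathbb E\Delta=-2ae+(I-\widetilde H^{-1})v+\mathbb Eb .
$$

By (1), the new squared error, measured in the new norm, satisfies $f^+\le(1+3\chi a)\|e+\Delta\|^2$. Write the right side as $f+Y$. Then

$$
Y=2e^{\mathsf T}\Delta+3\chi af+O(\rho(1+\chi)a).
$$

We have $\|e\|\le1/50$, $\|v\|\le1.1a$ and $\|I-\widetilde H^{-1}\|\le1.001\cdot10^{-3}$. Together with $|Y|=O((1+\chi)a)$, these give

$$
\mathbb EY\le a\bigl(-f+4.5\cdot10^{-5}+O(\rho)\bigr),\qquad|Y|=O(\rho),\qquad\mathbb EY^2=O(\rho a).
$$

All implied constants are absolute. Let $\gamma=c_1/\rho$, for a sufficiently small absolute constant $c_1$.

If $f\ge10^{-4}$, then $\mathbb EY\le-5\cdot10^{-5}a$, and so

$$
\mathbb E\exp(\gamma Y)\le1+\gamma\mathbb EY+\gamma^2\mathbb EY^2\le1 .
$$

If $f<10^{-4}$, then $f^+\le2\cdot10^{-4}$. In both cases,

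$$
\mathbb E\exp(\gamma f^+)\le\exp(\gamma f)+\exp(2\cdot10^{-4}\gamma).
$$

Sum this inequality over the stopped run, which starts at $f=0$. By Markov's inequality, the probability that $f$ exceeds $(1/50)^2=4\cdot10^{-4}$ in that run is at most $(T+1)\exp(-2\cdot10^{-4}\gamma)$. This is at most $(T+1)e^{-\ell}$ when the constant in $\rho=c/\ell$ is small enough.

Including the use of fact 5, the total failure probability is $0.01+O(KT)e^{-\ell}$. For large $c_0$, this is at most $1/10$. □

**Lemma 7.** *Suppose that the loop ends without a failure. One more application of Lemma 4, $O(\ell)$ solves with $\widetilde{\mathcal M}$ and $\widetilde O(K)$ block operations produce a state satisfying the hypotheses of Lemma 2, except with probability $O(e^{-\ell})$.*

*Proof.* Compute $\widetilde{\mathcal M}=G^{\mathsf T}\Theta G$. Since $\mathbb E\Theta\preceq I$ and $G$ has at most $e^\ell$ rows, $\|\Theta\|\le e^{2\ell}$ with high probability.

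Put $r_0=r$ and $r_{j+1}=r_j-\mathcal M\widetilde{\mathcal M}^{-1}r_j$. Each step takes $O(K)$ block operations, and $\|r_j\|_{\mathcal M^{-1}}\le500^{-j}\rho$. Define

$$
b=G\widetilde{\mathcal M}^{-1}\sum_{j<\ell}r_j+\Theta G\widetilde{\mathcal M}^{-1}r_\ell .
$$

Then $G^{\mathsf T}b=r$ exactly. The second term has norm at most $\|\Theta\|^{1/2}\|r_\ell\|_{\widetilde{\mathcal M}^{-1}}$, so $\|b\|\le2\rho$.

Replace each $x_k$ by $x_k-F_k^{\mathsf T}b_k$. This makes $r=0$. Since $F_k\widetilde H_kF_k^{\mathsf T}$ is an orthogonal projector, each block moves by at most $3\rho$ in its local norm. By (1), the errors become at most $1/50+O(\rho)\le1/2$. □

### 5.2 The Number of Arithmetic Operations

We say that the data have *$q$ factors* if the input also contains a representation

$$
(\mathcal B_k,\mathcal W_k)=\sum_{j=1}^q\beta_{kj}\,(\mathcal B^{(j)},\mathcal W^{(j)}),\qquad k=1,\dots,K, \tag{14}
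$$

with scalars $\beta_{kj}$. The costs $C_k$ and right-hand sides $h_k$ remain arbitrary. Fixed recourse and technology operators correspond to $q=1$.

**Theorem 1.** *Consider (3, 4) with matrices of order at most $n$ and at most $m=n^\mu$ equations per realization. Suppose that the matrices defining each $\mathcal W_k$ are linearly independent. There is a randomized algorithm that, given $R$ and $\epsilon$, always solves (3, 4) in the sense of §3.1. In the model of §2.1, its expected number of operations is*

$$
\widetilde O\bigl((K+K^{1/2}n^2)\,m\,n^{2+\alpha}L\bigr),
$$

*where $\alpha$ is as follows.*

*(a) For arbitrary data and $1/2\le\mu\le2$, we have $\alpha=1/2$.*

*(b) If $1\le\mu\le2$ and the data have $q\le n^\kappa$ factors, with $0\le\kappa\le1$, then*

$$
\alpha=\max\Bigl\{\frac{\mu^2}8,\ \frac\kappa2,\ \frac{1+2\kappa}{10}\Bigr\}.
$$

*Proof.* We first bound the expected work of Algorithm 1 up to its first failure. By Lemmas 3, 4 and 6, an iteration uses an expected $\widetilde O(K^{1/2}+n^2)$ block operations, sampled rows and visits. We show that each has amortized cost $\widetilde O(\mathsf T)$, where

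$$
\mathsf T=mn^{3/2+\alpha},
$$

apart from an overhead of $\widetilde O(n^2\mathsf T)$ per iteration. In both cases $\mathsf T\ge n^{5/2}$. Table 1 lists the estimates to be proved.

**Table 1:** Amortized costs, up to the factors hidden by $\widetilde O$

| Computation | Case (a) | Case (b) |
|---|---|---|
| Product with $Q$ or $Q^{\mathsf T}$; one sampled row in $\widetilde{\mathcal M}$ | $n^{5/2}$ | $n^{5/2}$ |
| Product with $\mathcal B_k$, $\mathcal W_k$ or an adjoint | $mn^2$ | $mn^{3/2}$ |
| Work in order $n$; product with $\widetilde H_k^{-1}$ | $n^{9/4}+m^2$ | $n^{9/4}+m^2$ |
| The matrices $W_aV_1$ and $W_bV_2$ in (11) | $mn^2$ | $mn^{3/2+\max\{\kappa/2,\,(1+2\kappa)/10\}}$ |
| Multiplication by $P'+P$ in (11) | $mn^2$ | $mn^{13/8}$ |
| Update of $\widetilde H_k$ and its inverse | $mn^{3/2+\mu^2/8}$ | $mn^{3/2+\mu^2/8}$ |

*Block operations.* The tree searches of Lemma 3 use only the stored sketches. Once they finish, all candidates can be evaluated together. The same holds for extracting rows, making visits and renewing sketches. So the products of one iteration fall into $\widetilde O(1)$ batches, each consisting of mutually independent products.

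By (2), a fixed matrix of order $O(n^2)$ can be applied to $s$ vectors in $\widetilde O((s+n^2)n^{5/2})$ operations. This covers the products with $Q$ and $Q^{\mathsf T}$. The same bound covers the Gram matrix of $s$ rows and the factorization of $\widetilde{\mathcal M}$.

A direct product with $\mathcal B_k$ or $\mathcal W_k$ costs $O(mn^2)$. In case (b) we instead stack the common operators of (14) into a matrix with $O(qm)$ rows. We apply it to the whole batch and then combine the results with the coefficients $\beta_{kj}$. For an adjoint product with $y$, we apply the transposed stack to $(\beta_{kj}y)_j$. Since $q\le n\le m$, a batch of $s$ vectors costs

$$
\widetilde O\bigl((1+qm/n^2)(s+n^2)n^{5/2}\bigr)=\widetilde O\bigl((s+n^2)mn^{3/2}\bigr).
$$

The one column and one equation that (6) adds to each realization are handled separately. They cost $O(n^2)$ per product and $\widetilde O(n^{9/4})$ when the factors in (11) are formed.

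The rest of a block operation, and the work in Lemma 5, cost $\widetilde O(n^{9/4}+m^2)$. Here $m^2\le\mathsf T$, because $\mu\le3/2+\mu^2/8$ for $\mu\le2$.

*Hessian updates.* Among the first $j$ visits to a block, at most $j/2^i$ have an index divisible by $2^i$. Write $4^i=n^\gamma$, and take $\gamma=1$ for exact versions. An update with $\widetilde O(n^\gamma)$ columns therefore enters the amortized cost with weight $O(n^{-\gamma/2})$. There are $O(\log n)$ values of $\gamma$, all in $[0,1]$.

The final product in (11) and the update of the inverse have exponent $\omega(\mu,1+\gamma,\mu)$. Since $(1+\gamma)/\mu\ge1/2$, (2) bounds the amortized exponent by

$$
\mu+1+\frac\gamma2+\frac{\mu^2}{4(1+\gamma)}\le\mu+\frac32+\frac{\mu^2}8 .
$$

The inequality holds because its left side is convex in $\gamma$ and, for $\mu\le2$, it holds at both endpoints.

In case (a), each of the other $O(m)$ products in (11) costs $\widetilde O(n^{2+\gamma/4})$, by splitting it into square products. Their total amortized cost is $\widetilde O(mn^2)$.

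In case (b), the multiplication by $P'+P$ has amortized exponent

$$
\omega(1,1,\mu+\gamma)-\frac\gamma2\le\mu+1+\frac\gamma2+\frac1{4(1+\gamma)}\le\mu+\frac{13}8 .
$$

For the matrices $W_aV_1$ and $W_bV_2$ we use the cheaper of two methods. Put $x=1-\gamma$.

The first method uses the realization's own data, in $O(m/n)$ products with exponent $\omega(2,1,\gamma)$. By (2) and convexity, $\omega(2,1,\gamma)\le3+\frac38\max\{0,\gamma-\frac23\}$. The amortized cost is therefore

$$
\widetilde O\bigl(mn^{3/2+\max\{x/2,\,(1+x)/8\}}\bigr).
$$

The second method stacks all matrices defining the $\mathcal W^{(j)}$ into one $qmn\times n$ matrix. It multiplies this matrix by the $s$ columns requested by all realizations in the current iteration. By (2), $\omega(2,1,2)=4$. So the product, and the combination with the $\beta_{kj}$, cost $\widetilde O(qmn(s+n^2))$. The overhead $qmn^3$ is at most $n^2\mathsf T$, since $\kappa\le1/2+\kappa/2$. The amortized cost is

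$$
\widetilde O(qmn^{1+\gamma/2})=\widetilde O(mn^{3/2+\kappa-x/2}).
$$

The entry in Table 1 now follows from

$$
\min\Bigl\{\frac x2,\ \kappa-\frac x2\Bigr\}\le\frac\kappa2,\qquad
\min\Bigl\{\frac{1+x}8,\ \kappa-\frac x2\Bigr\}\le\frac45\cdot\frac{1+x}8+\frac15\Bigl(\kappa-\frac x2\Bigr)=\frac{1+2\kappa}{10}.
$$

*Total cost.* Every entry of Table 1 is $O(\mathsf T)$. The $\widetilde O(\sqrt{Kn}\,L)$ iterations therefore cost an expected

$$
\widetilde O\bigl(\sqrt{Kn}\,L\,(K^{1/2}+n^2)\,\mathsf T\bigr)
$$

operations, which is the asserted bound.

Initialization and Lemma 2 each require one exact Hessian per realization. This is the case $\gamma=1$ above and costs $\widetilde O(\sqrt n\,\mathsf T)$. The initial products $\operatorname{ch}(H_k)^{-1}\mathcal B_k$ have exponent $\omega(\mu,\mu,2)$ and obey the same bound. The Hadamard transform costs $\widetilde O(Kmn^2+n^4)$. Computing $Q$ and $y_0$ costs $\widetilde O(n^{9/2})$, since independence limits the first stage to $O(n^2)$ equations. These costs, the construction of the tree, and Lemma 7 all fit within the asserted bound.

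Abort a run if an operation is undefined or if its work exceeds ten times the bound on its expectation. At the end of a run, check the equations, positive definiteness and the gap. By Lemmas 2, 6 and 7 and Markov's inequality, a run passes with probability at least $1/2$. Repeat until one passes. By Lemma 1, the resulting answer is always correct. □

Table 2 compares the bounds for $m=n$ and $K\ge n^4$. Factors involving the accuracy, and those hidden by $\widetilde O$, are omitted.

**Table 2:** Total number of operations for $m=n$ and $K\ge n^4$

| Method | Operations |
|---|---|
| Homogeneous self-dual algorithm [13] | $K^{3/2}n^{13/2}$ |
| Cutting planes [12] with the solver of [24] | $Kn^{21/4}$ |
| Small treewidth solver [8], charged per bag | $Kn^5$ |
| Theorem 1(a) | $Kn^{7/2}$ |
| Theorem 1(b), $q\le n^{1/2}$ | $Kn^{13/4}$ |
| Theorem 1(b), $q\le n^{1/8}$ | $Kn^{25/8}$ |

For $K\ge n^4$, part (a) improves the bound $Kn^5$ by the factor $n^{5/2}/m$, which is at least $\sqrt n$.

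We can also compare with the cost of one uncoupled realization. The bounds in [24] are $n^2m^{5/4}$ for $1\le\mu\le3/2$, then $n^{1/2}m^{9/4}$ for $3/2\le\mu\le8/5$, and $mn^{5/2}$ for $8/5\le\mu\le2$. For $K\ge n^4$, the cost per realization in part (a) matches the last of these. In part (b) with $\kappa\le1/8$, that cost is $mn^{2+\mu^2/8}$, which has a strictly smaller exponent than the bound of [24] for every $1\le\mu<2$. It is also the bound that (2) gives for forming a single second-stage Schur complement matrix.

## 6 Concluding Remarks

We have replaced the exact search direction of [13] by a sampled step, keeping the iteration count up to logarithmic factors. For $K\ge n^4$, a realization is visited $\widetilde O(\sqrt n\,L)$ times on average. This count does not depend on fast matrix multiplication, whereas the exponents in Theorem 1 rely on the bounds in [22, 27].

The result has several limits. The algorithm is randomized, and we do not bound its bit complexity. It requires $R$ in advance and certifies only the absence of optimal solutions within that bound. For $K<n^4$ the term containing $K^{1/2}n^2$ dominates, and for small $K$ other methods can be faster. We do not know whether the exponent $\alpha=1/2$ can be lowered for arbitrary data.
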